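\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\tolL}{\Delta^{\mathrm{L}}}
\newcommand{\tolU}{\Delta^{\mathrm{U}}}

\begin{document}

\title{A Short Proof of the Delay and Jitter Bounds for a Damper with Tolerances and Non-ideal Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A damper removes jitter from a time-sensitive flow by holding each packet for the time that the packet gained upstream. Mohammadpour and Le~Boudec bounded the delay and jitter of a chain of network elements that ends in a damper with release tolerances, when headers carry bounded errors and clocks are non-ideal. Their proof estimates the accumulated clock error separately and treats tightness through four scenarios. We obtain the same bounds, under the same assumptions, from one identity and one summation. The lower bound follows by exchanging local time and true time, and the case of equality decides when each delay bound is attained. The original tightness claim is false for some parameter values; we identify them and prove the claim for all the others. As a complement, we give the exact worst-case and best-case delays in this model.
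\end{abstract}

\section{Introduction}\label{sec:intro}
Many real-time applications need a guarantee on the variation of packet delays as well as on their maximum. Dampers provide such a guarantee \cite{verma,cruz}. Upstream elements record in the packet header how far the packet is ahead of their delay bounds, and the damper waits for that long. With perfect devices, all packets would spend the same total time in these elements and the damper. In practice, headers and release times are inexact, and the devices measure time with different clocks.

The main theorem of Mohammadpour and Le~Boudec \cite[Theorem~1]{ML} accounts for these effects in a block of elements that ends in a damper with tolerances. It gives upper and lower delay bounds and a jitter bound, and it states that both delay bounds are attained. The other five theorems of \cite{ML} build on it. Its proof writes the true delay as a locally measured delay plus a clock error, and bounds the two terms separately. Most of the work goes into the clock error and into four tightness scenarios.

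We show that the clock error need not be estimated. Let $X$ be the sum of the local durations that a packet spends in the compensated elements and the damper, and let $Y$ be the sum of the true durations. The damper confines $X$ to an interval $[S^-,S^+]$. Adding up the inequalities of the clock model gives $Y\le F(X)$ and, by symmetry, $X\le F(Y)$, for one increasing function $F$. Hence
\[
F^{-1}(S^-)\le Y\le F(S^+),
\]
which yields precisely the bounds of \cite{ML}. Tightness is the case of equality in the same argument (Theorem~\ref{thm:main}).

One part of the original statement needs a correction. The bounds hold for all parameters, but they are not always attained. Theorem~\ref{thm:main} gives a necessary and sufficient condition, so it proves the tightness claim in every case in which that claim is true. Corollary~\ref{cor:explicit} makes the condition explicit for the usual clock parameters. Theorem~\ref{thm:exact}, which is not used in the proof of Theorem~\ref{thm:main}, gives delay bounds for the block that are attained for all parameters.

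Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:sys} recalls the model. The results are stated in Section~\ref{sec:analysis} and illustrated, with the counterexamples, in Section~\ref{sec:eval}. Section~\ref{sec:conclusion} concludes, and the Appendix contains all proofs.

\section{Related Works}\label{sec:related}
Holding a packet for its earliness is due to Verma, Zhang and Ferrari \cite{verma}, and the name ``damper'' to Cruz \cite{cruz}. Later designs include \cite{glbf,grigorjew,naghmouchi}. The cancellation of upstream delays by the header is the principle of the mechanism. Its version with errors and tolerances, which is the identity we start from, is used in \cite{ML}.

The clock model is due to Thomas and Le~Boudec \cite{TL}, who use it to carry network-calculus bounds from one clock to another and to study regulators under adversarial clocks. Its symmetry is pointed out in \cite{ML}, although the proof there treats the two directions separately.

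The closest work is that proof, and we know of no other proof of the theorem. Our attaining traces follow its idea of pushing every error to an extreme. What we add is the reduction to a single monotone function, the exact condition for tightness, and the exact extreme delays. The last of these uses the classical water-filling allocation; see, e.g., \cite{BV}. Our numbering and comments refer to the 2021 arXiv text of \cite{ML}. We have not compared it with the journal version or with the thesis \cite{thesis}.

\section{System Model}\label{sec:sys}
The model is that of \cite{ML}, in lighter notation. All parameters are non-negative, and only $\omega$ may be infinite. True time is international atomic time (TAI).

\subsection{Terminology}
A \emph{block} consists of $K\ge1$ jitter-compensated systems (JCSs) and $K'\ge0$ bounded-delay systems (BDSs), in any order, followed by a damper. No element is assumed to be FIFO. We give the JCSs the indices $1,\dots,K$ and the damper the index $0$, and we put $n=K+1$. The time that a given packet spends in element $i$ is $x_i\ge0$ on the clock of that element and $y_i\ge0$ in TAI.

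JCS $i$ guarantees $x_i\le\delta_i$. It adds $\delta_i-x_i+e_i$ to the damper header, which is initially zero; the error satisfies $|e_i|\le\epsilon$. The damper has \emph{tolerances} $(\tolL,\tolU)$: it holds the packet, in local time, for the header value plus some $r\in[-\tolL,\tolU]$. Thus
\begin{equation}\label{eq:damper}
x_0=\sum_{i=1}^K(\delta_i-x_i+e_i)+r .
\end{equation}
BDS $j$ leaves the header unchanged. Its delay $\pi_j$, in TAI, lies in $[\underline\pi_j,\overline\pi_j]$ and has jitter at most $\nu_j$.

\subsection{Assumptions on the Clocks}
The clocks have stability bound $\rho\ge1$, timing-jitter bound $\eta$ and time-error bound $\omega$, where $\omega=\infty$ in the absence of synchronization. Put
\[
f(u)=\min(\rho u+\eta,\;u+2\omega),\qquad u\in\mathbb R .
\]
The requirement on a clock is that the local duration $x$ and the TAI duration $y$ of any interval satisfy
\begin{equation}\label{eq:clock}
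y\le f(x)\quad\text{and}\quad x\le f(y).
\end{equation}
These are the two lines of \cite[Eq.~(1)]{ML}: the second line there is $y\ge\max\big((x-\eta)/\rho,\,x-2\omega\big)=f^{-1}(x)$. Note that $f$ is strictly increasing and that $f(u)\ge u$ for $u\ge0$. Its two branches apply on the intervals
\begin{align*}
I_1&=\{u\ge0:\rho u+\eta\le u+2\omega\},\\
I_2&=\{u\ge0:\rho u+\eta\ge u+2\omega\},
\end{align*}
one of which may be empty.

\subsection{Delay, Jitter and Tightness}
The delay of a packet through the block, in TAI, is
\[
d=\sum_{i=0}^K y_i+\sum_{j=1}^{K'}\pi_j .
\]
The jitter of a flow is the largest difference between the delays of two of its packets in one execution trace. As in \cite{ML}, a delay bound is tight, or \emph{attained}, if some system that obeys the constraints above has a trace in which a packet has exactly that delay. The two delay bounds may use different traces.

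\section{Delay Analysis of a Block}\label{sec:analysis}
Define
\[
S^+=\sum_{i=1}^K\delta_i+K\epsilon+\tolU,\quad
S^-=\sum_{i=1}^K\delta_i-K\epsilon-\tolL .
\]
A \emph{split} of $S$ is a tuple $(x_0,\dots,x_K)$ of non-negative numbers with sum $S$ such that $x_i\le\delta_i$ for $i\ge1$. It is a split \emph{in} a set $I$ if all its entries belong to $I$.

\begin{theorem}\label{thm:main}
Consider a flow through a block as in Section~\ref{sec:sys}.

(a) Every packet has $\underline D\le d\le\overline D$, and the jitter is at most $V$, where
\begin{align*}
\overline D&=\textstyle\sum_j\overline\pi_j+S^++\overline\psi,\\
\underline D&=\textstyle\sum_j\underline\pi_j+S^--\underline\psi,\\
V&=\textstyle\sum_j\nu_j+\tolU+\tolL+2K\epsilon+\overline\psi+\underline\psi,\\
\overline\psi&=\min\big((\rho-1)S^++n\eta,\;2n\omega\big),\\
\underline\psi&=\min\big((1-1/\rho)S^-+n\eta/\rho,\;2n\omega\big).
\end{align*}

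(b) $\overline D$ is attained if and only if $S^+$ has a split in $I_1$ or a split in $I_2$. Likewise, $\underline D$ is attained if and only if $S^-$ has a split in $f(I_1)$ or a split in $f(I_2)$. The same system serves for both bounds.
\end{theorem}

Appendix~\ref{proof:main} gives the proof. It sums \eqref{eq:clock} over the $n$ elements and then reads off when equality holds. The bounds in (a) are those of \cite[Theorem~1]{ML}, and (b) is its tightness claim with the exact range of validity.

\begin{remark}
With $X=\sum_i x_i$ and $Y=\sum_i y_i$, the proof in \cite{ML} rests on its Lemma~3, which asserts $-\underline\psi\le Y-X\le\overline\psi$. That lemma takes four estimates, two of which repeat the header cancellation. Our proof has no such step, and this also closes a gap, because the lower inequality of the lemma can fail. For example, let $\omega=\infty$, $\rho>1$ and $S^+>S^-$. A packet with $X=S^+$ and $x_i=f(y_i)$ for all $i$ has
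\[
X-Y=(1-1/\rho)S^++n\eta/\rho>\underline\psi .
\]
The bound $\underline D$ is nevertheless correct, since $F^{-1}$ is increasing.
\end{remark}

The tightness scenarios of \cite{ML} suppose that all $n$ durations fall on the same branch of the clock bound. Part (b) shows that this is necessary. Whether it can be arranged depends on the bounds $\delta_i$, as the next result shows (Appendix~\ref{proof:explicit}).

\begin{corollary}\label{cor:explicit}
Let $\delta_{\min}=\min_i\delta_i$.

1) If $\omega=\infty$, then $\overline D$ is always attained, and $\underline D$ is attained if and only if
\begin{equation}\label{eq:nondeg}
\delta_{\min}\ge\eta\quad\text{and}\quad S^-\ge n\eta .
\end{equation}

2) If $\rho>1$ and $\eta\le2\omega<\infty$, put $\tau=(2\omega-\eta)/(\rho-1)$ and $\tau'=\tau+2\omega$. Then $\overline D$ is attained if and only if
\[
\delta_{\min}\ge\tau\quad\text{or}\quad S^+\le\tau+\textstyle\sum_{i=1}^K\min(\delta_i,\tau),
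\]
and $\underline D$ is attained if and only if \eqref{eq:nondeg} holds and, in addition,
\[
\delta_{\min}\ge\tau'\quad\text{or}\quad S^-\le\tau'+\textstyle\sum_{i=1}^K\min(\delta_i,\tau').
\]
\end{corollary}

When a bound is not attained, it can be improved. The \emph{level split} of $S\ge0$ is given by $z_0=\lambda$ and $z_i=\min(\delta_i,\lambda)$ for $i\ge1$, where $\lambda\ge0$ is chosen so that the sum is $S$. Exactly one such $\lambda$ exists, because the sum increases strictly and continuously from $0$ to $\infty$.

\begin{theorem}\label{thm:exact}
Consider a block as in Section~\ref{sec:sys}. Let $z^+$ and $z^-$ be the level splits of $S^+$ and of $\max(0,S^-)$, and let $g=\max(0,f^{-1})$. Then every packet satisfies
\[
\sum_{j=1}^{K'}\underline\pi_j+\sum_{i=0}^K g(z_i^-)\;\le\; d\;\le\;\sum_{j=1}^{K'}\overline\pi_j+\sum_{i=0}^K f(z_i^+),
\]
and both bounds are attained for all parameter values.
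\end{theorem}

The proof, in Appendix~\ref{proof:exact}, compares $f$ and $g$ with their supporting lines at the level $\lambda$.

\section{Numerical Evaluation}\label{sec:eval}
The first two examples use the values $\rho-1=10^{-4}$, $\eta=2$~ns and $\omega=1~\mu$s from \cite{ML}, for which $\tau=19.98$~ms.

\textbf{Example 1.} The first block of Example~1 in \cite{ML} has $\delta_1=250~\mu$s, $\delta_2=2~\mu$s, $\epsilon=50$~ns, $\tolL=1~\mu$s, $\tolU=2$~ns and a constant link delay of $5~\mu$s. Here $S^+=252.102~\mu$s and $S^-=250.9~\mu$s, which gives $\overline D\approx257.13~\mu$s and $\underline D\approx255.87~\mu$s. Since $S^+<\tau$ and \eqref{eq:nondeg} holds, both bounds are attained.

\textbf{Example 2.} Change $\delta_1$ to $100$~ms. Now $\overline\psi=6~\mu$s, which charges $2\omega$ to each of the three clocks. However, a packet stays at most $2~\mu$s in JCS~2, so
\[
y_2-x_2\le(\rho-1)\delta_2+\eta=2.2\text{ ns}.
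\]
The three clocks together therefore add at most $4.0022~\mu$s, and no trace attains $\overline D$. This contradicts the unconditional tightness claim of \cite{ML}. The level split of $S^+$ has $\lambda\approx50$~ms, which exceeds $\tau$, so Theorem~\ref{thm:exact} shows that $4.0022~\mu$s is the exact replacement for $\overline\psi$.

\textbf{Example 3.} Take one JCS, no BDS and $\tolL>\delta_1$. Then $S^-<0$ and
\[
\underline D=\max\big((S^--2\eta)/\rho,\;S^--4\omega\big)<0 .
\]
No packet attains this bound, whatever the clock parameters.

\section{Conclusion}\label{sec:conclusion}
The bounds of \cite{ML} for a block that ends in a damper with tolerances follow from two facts: the damper confines the total local time to an interval, and the clock inequalities keep their form under summation. Each delay bound is attained exactly when the extreme local time can be shared among the elements so that all clocks use the same branch of the clock model. In all cases, the level split gives the exact extreme delays of the block.

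\appendices
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{proof:main}
Let $X=\sum_{i=0}^K x_i$ and $Y=\sum_{i=0}^K y_i$. Equation \eqref{eq:damper} is the identity
\begin{equation}\label{eq:total}
X=\sum_{i=1}^K(\delta_i+e_i)+r,
\end{equation}
so $S^-\le X\le S^+$. Let $F(u)=\min(\rho u+n\eta,\;u+2n\omega)$, a strictly increasing bijection of $\mathbb R$. A sum of minima is at most the minimum of the sums, so \eqref{eq:clock} gives
\begin{gather}
Y\le\textstyle\sum_i f(x_i)\le F(X)\le F(S^+),\label{eq:up}\\
S^-\le X\le\textstyle\sum_i f(y_i)\le F(Y).\label{eq:low}
\end{gather}
Since $F^{-1}(s)=\max\big((s-n\eta)/\rho,\;s-2n\omega\big)$, we obtain
\[
S^--\underline\psi=F^{-1}(S^-)\le Y\le F(S^+)=S^++\overline\psi .
\]
Adding the BDS delays gives $\underline D$ and $\overline D$. Between two packets, $Y$ varies by at most the length of this interval and $\pi_j$ by at most $\nu_j$, which gives $V$.

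\textbf{Proof of tightness.} A sum of minima equals the minimum of the sums exactly when one branch is minimal in every term. If $d=\overline D$, then \eqref{eq:up} consists of equalities, which means that $(x_i)$ is a split of $S^+$ in one $I_k$ and $y_i=f(x_i)$. If $d=\underline D$, then \eqref{eq:low} consists of equalities, which means that $(x_i)$ is a split of $S^-$ in one $f(I_k)$ and $x_i=f(y_i)$.

Conversely, given such a split, define $y_i\ge0$ by the corresponding equation. Take a system whose elements have separate clocks and may behave in any way that Section~\ref{sec:sys} allows. Send one packet, with local durations $x_i$ and with $(e_i,r,\pi_j)$ equal to $(\epsilon,\tolU,\overline\pi_j)$ for the upper bound or to $(-\epsilon,-\tolL,\underline\pi_j)$ for the lower bound. Then \eqref{eq:total}, and hence \eqref{eq:damper}, holds. Each pair $(x_i,y_i)$ satisfies \eqref{eq:clock}, because $f(u)\ge u$ for $u\ge0$, so Lemma~\ref{lem:clock} provides a clock that realizes it. The relevant chain consists of equalities, and the bound is attained.\hfill$\square$

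\begin{lemma}\label{lem:clock}
Let $x,y\ge0$ satisfy \eqref{eq:clock}. There is a clock that measures a given TAI interval of length $y$ as $x$, satisfies \eqref{eq:clock} on every interval, and stays within $\omega$ of TAI.
\end{lemma}
\begin{proof}
Let the clock advance uniformly by $x$ over the given interval, agree with TAI at its midpoint, and run at rate $1$ outside it. (If exactly one of $x,y$ is zero, the middle piece is a pause or a step.) Its offset is at most $|x-y|/2\le\omega$. Any interval has local and TAI durations $(\theta x+u,\theta y+u)$ with $0\le\theta\le1$ and $u\ge0$. The linear inequalities that make up \eqref{eq:clock} are preserved when both durations are multiplied by $\theta$, since $\eta,\omega\ge0$, and when $u$ is added to both, since $\rho\ge1$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:explicit}}\label{proof:explicit}
A sum of intervals is an interval. Hence, for finite $a$ with $0\le a\le b\le\infty$, a number $S$ has a split in $[a,b]$ if and only if
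\[
\delta_{\min}\ge a\quad\text{and}\quad na\le S\le b+\textstyle\sum_{i=1}^K\min(\delta_i,b).
\]
We apply this to Theorem~\ref{thm:main}(b). In case~1, $I_1=[0,\infty)$, $f(I_1)=[\eta,\infty)$ and $I_2$ is empty, which gives the claim.

In case~2, $I_1=[0,\tau]$ and $I_2=[\tau,\infty)$. If $\delta_{\min}<\tau$, only $I_1$ admits splits, and the criterion is the stated inequality. Otherwise the two intervals admit the totals $[0,n\tau]$ and $[n\tau,\infty)$, which cover every $S^+$. The same argument applies to $f(I_1)=[\eta,\tau']$ and $f(I_2)=[\tau',\infty)$. There, \eqref{eq:nondeg} is necessary for either interval, and if $\delta_{\min}\ge\tau'$ the totals cover $[n\eta,\infty)$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:exact}}\label{proof:exact}
For $x\ge0$, the conditions $y\ge0$ and \eqref{eq:clock} together say that $g(x)\le y\le f(x)$. This interval is not empty, as it contains $x$. The function $f$ is concave, $g$ is convex, and both are non-decreasing on $\mathbb R$.

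Let $s\ge0$ be the slope of a supporting line of $f$ at $z_0^+$. The concave function $f(u)-su$ is largest at $z_0^+$, so on $[0,\delta_i]$ it is largest at $\min(\delta_i,z_0^+)=z_i^+$. Summing over $i$ and using $X\le S^+$ gives
\[
Y\le\textstyle\sum_i f(z_i^+)+s(X-S^+)\le\sum_i f(z_i^+).
\]
In the same way, a supporting line of $g$ at $z_0^-$, of slope $s'\ge0$, gives
\[
Y\ge\textstyle\sum_i g(z_i^-)+s'\big(X-\max(0,S^-)\big)\ge\sum_i g(z_i^-).
\]
Adding the BDS delays proves the bounds.

\textbf{Proof of tightness.} Both $S^+$ and $\max(0,S^-)$ lie in $[S^-,S^+]$, so admissible values of $e_i$ and $r$ produce them in \eqref{eq:total}. Take $(x_i,y_i)=(z_i^+,f(z_i^+))$ and $\pi_j=\overline\pi_j$ for the upper bound, or $(x_i,y_i)=(z_i^-,g(z_i^-))$ and $\pi_j=\underline\pi_j$ for the lower bound, and apply Lemma~\ref{lem:clock} to each clock.\hfill$\square$

\begin{remark}
If both inequalities in \eqref{eq:nondeg} are strict, then every $z_i^\pm$ exceeds $\eta$, because $z_0^\pm\ge S^-/n$. All the durations $x_i,y_i$ in these traces are then positive, so their clocks are continuous and strictly increasing, as in \cite{TL}.
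\end{remark}

\end{document}
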